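\documentclass[a4paper,10pt]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem*{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}

\title{Finite mixture regression: the optimal order of the penalty for sparse variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study penalized maximum likelihood selection in a random collection of sparse mixtures of multivariate Gaussian regressions, such as the collection built by Devijver's Lasso-MLE procedure.
For a model of dimension $D$ with relevant set $J$, we prove an oracle inequality with a penalty of order
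$$D\log\big(e\bar kR\log(e+n/D)\big)+|J|\log(epq/|J|),$$
where $\bar k$ bounds the number of clusters and $R$ bounds the ratio of the standard deviations.
The constants are absolute, the design is arbitrary, the regression coefficients are unbounded, and the penalty does not depend on the true density.
In particular, the factor $\log(n/D)$ of the known penalties becomes $\log\log(n/D)$.
A minimax lower bound shows that each term of this penalty is needed.
\end{abstract}
\maketitle

\section{Introduction}

When a regression has more coefficients than there are observations, one usually looks for a sparse fit. A common strategy is to let the Lasso \cite{Tib} propose sets of variables and to refit the model on each of them. If the population is heterogeneous, the single regression is replaced by a finite mixture, whose components define the clusters. St\"adler, B\"uhlmann and van de Geer \cite{SBG} analysed the Lasso in this model under a restricted eigenvalue condition.

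Devijver \cite{Dev} introduced the Lasso-MLE procedure, in which the number $k$ of clusters and the set $J$ of relevant coefficients are chosen by a penalized likelihood criterion. Extending theorems of Massart \cite{Mas} and of Cohen and Le Pennec \cite{CLP} to random collections, she proved an oracle inequality that needs no eigenvalue condition. With $n$ observations, $p$ covariates and $q$ responses, her penalty for a model of dimension $D$ has order
\begin{equation}\label{old}
D\Big[B_0^2+\log_+\frac{n}{DB_0^2}+(1\vee\tau)\log\frac{4epq}{(D-q^2)\wedge pq}\Big].
\end{equation}
The covariates, the coefficients and the variances are bounded, and $B_0\ge1$ depends on these bounds and on $q$. The number $\tau$ depends on the unknown density $s_0$: every model must contain a nearly best approximation $\bar s$ of $s_0$ with $\bar s\ge e^{-\tau}s_0$.

The same method has been applied to logistic weights \cite{MLP}, to low-rank coefficients \cite{Dev2} and to mixtures of experts \cite{NNCF}. It rests on the bracketing entropy of a bounded parameter set, and it pays a logarithm of the sample size for each parameter. The recent work of Khalili, Liu, Nguyen and Ho \cite{KLNH}, in fixed dimension and on a compact parameter set, also has the rate $(\log n)/n$ in squared Hellinger distance.
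More is known without covariates. Gassiat and van Handel \cite{GvH} and Doss, Wu, Yang and Zhou \cite{DWYZ} bound the local entropy of finite location mixtures with bounded centres, and Wang and Li \cite{WL} find the sharp risk of the nonparametric maximum likelihood estimator. For unbounded centres, the likelihood ratio statistic for homogeneity grows like $\log\log n$ \cite{Har,LS}.

In this paper we determine the order of the penalty in the regression problem. If the number of clusters is at most $\bar k$ and the ratio of the standard deviations is at most $R$, then \eqref{old} can be replaced by an absolute multiple of
$$D\log\big(e\bar kR\log(e+n/D)\big)+|J|\log\frac{epq}{|J|}.$$
No bound on the covariates or on the coefficients is required. Conversely, for the least favourable design, no estimator avoids any of the four terms $D\log\log(n/D)$, $D\log k$, $D\log R$ and $|J|\log(epq/|J|)$. Theorems \ref{main} and \ref{lower} give the precise statements.

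We now fix the notation. The pairs $Z_i=(X_i,Y_i)\in\R^p\times\R^q$, $1\le i\le n$, are independent, and $Y_i$ has conditional density $s_0(\cdot|X_i)$. The laws of the $X_i$ are arbitrary, so fixed designs are included, and $\nu$ is their average. We write $\E_s$ when $s_0$ is replaced by $s$, and $\ell_n(t)=\sum_i\log t(Y_i|X_i)$. With integrals taken with respect to $\nu(dx)\,dy$, the tensorized losses are
$$h^2(s,t)=\int(\sqrt s-\sqrt t)^2,\qquad KL(s,t)=\int s\log\frac st,\qquad JKL_\rho(s,t)=\frac1\rho KL\big(s,(1-\rho)s+\rho t\big),$$
where $0<\rho<1$. They satisfy $h^2\le KL$ and
\begin{equation}\label{loss}
h^2\big(s,(1-\rho)s+\rho t\big)\ge\frac{\rho^2}4h^2(s,t),\qquad \frac\rho4h^2\le JKL_\rho\le\frac{h^2}{1-\rho}.
\end{equation}
Indeed, with $t_\rho=(1-\rho)s+\rho t$, the lower bounds follow from $\sqrt s+\sqrt{t_\rho}\le2(\sqrt s+\sqrt t)$. The upper bound follows from $KL\le\chi^2$ and $\rho(1-\rho)(\sqrt s+\sqrt t)^2\le t_\rho$. Our results for $h^2$ therefore also hold for the loss $JKL_\rho$ used in \cite{Dev}. The letters $c$ and $C$ denote positive absolute constants whose values may change.

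Section \ref{sproc} describes the model and the procedure. Section \ref{sres} states the oracle inequality and the lower bound. Section \ref{stools} derives the oracle inequality from a general selection theorem and a bound on the likelihood ratio. The technical lemmas and the lower bound are proved in the Appendix.

\section{The Lasso-MLE procedure}\label{sproc}

\subsection{Gaussian mixture regression model}
Fix $0<a_\Sigma\le A_\Sigma$ and put $R=A_\Sigma/a_\Sigma$. For $k\ge1$ and $J\subset\{1,\dots,p\}\times\{1,\dots,q\}$, let $S_{(k,J)}$ be the set of conditional densities
$$t(y|x)=\sum_{r=1}^k\pi_r\,\Phi(y\,|\,\beta_rx,\Sigma_r).$$
Here $\Phi$ is the Gaussian density and $\pi$ is a probability vector. The $q\times p$ matrices $\beta_r$ vanish outside the positions indexed by $J$ and are otherwise unrestricted. The $\Sigma_r$ are diagonal, with entries in $[a_\Sigma^2,A_\Sigma^2]$. The dimension of $m=(k,J)$ is $D_m=k(|J|+q+1)-1$.

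Let $K\subset\{1,2,\dots\}$ be the set of admissible numbers of clusters and let $\bar k=\sup K\le\infty$. We denote by $\M$ the set of all $(k,J)$ with $k\in K$.

\subsection{The Lasso-MLE procedure}
The procedure of \cite{Dev} computes $\ell_1$-penalized estimators for each $k\in K$ along a grid of regularization levels. Their supports give a random collection $\hat\M\subset\M$. Each model of $\hat\M$ is refitted by maximum likelihood, and a penalized criterion makes the final choice.

Our analysis allows any nonempty data-dependent $\hat\M$. It also allows the refit to be constrained to deterministic nonempty sets $S'_m\subset S_m$, for instance to the bounded models of \cite{Dev}. Given a tolerance $\eta\ge0$, we consider any measurable $\hat m\in\hat\M$ and $\hat s\in S'_{\hat m}$ such that
\begin{equation}\label{est}
\ell_n(\hat s)-\pen(\hat m)\ge\ell_n(t)-\pen(m)-\eta\qquad\text{for all }m\in\hat\M,\ t\in S'_m.
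\end{equation}

\subsection{Why should the penalty depend on $\bar k$?}\label{why}
Even a model with one cluster may have to be charged for the clusters of its competitors. Take $q=1$, $a_\Sigma=A_\Sigma=1$ and $X_i=(1,e_i)\in\R^{n+1}$, where $(e_i)$ is the canonical basis of $\R^n$. Fix $\bar k\ge41$ and let $s_0$ be the uniform mixture of the laws $N(l,1)$, $1\le l\le\bar k$, so that $s_0\le2/\bar k$.

Compare the intercept-only model $m$ with $\bar k$ clusters and the one-cluster model $m'$ that uses the last $n$ covariates. The first contains $s_0$. By Proposition \ref{lr} below, its maximal log-likelihood is at most $n\log(2/\bar k)+o_P(n)$. The second has dimension $n+1$ and interpolates the data, so its maximal log-likelihood is $-\frac n2\log(2\pi)$.

If $\pen(m)\ge0$ and $\pen(m')\le\frac n2\log\bar k$, then $m'$ is preferred with probability tending to one. Yet every $t\in S_{m'}$ has $\int\sqrt{s_0t}\le(8\pi)^{1/4}(2/\bar k)^{1/2}\le1/2$, that is, $h^2(s_0,t)\ge1$.

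\section{An oracle inequality for the Lasso-MLE estimator}\label{sres}

For $m=(k,J)$, with the convention $0\log(1/0)=0$, define
$$\Delta_m=D_m\log\Big(eR\,(\bar k\wedge D_m)\log\big(e+\tfrac n{D_m}\big)\Big),\qquad
\Gamma_m=\Delta_m+|J|\log\frac{epq}{|J|},\qquad w_m=k+2|J|\log\frac{epq}{|J|}.$$

\begin{theo}\label{main}
There are absolute constants $\kappa$ and $C$ with the following property. Suppose that $\pen(m)\ge\kappa\Gamma_m$ for all $m\in\M$. Then, for every design, every $s_0$ and every random collection $\hat\M$, the estimator \eqref{est} satisfies
\begin{equation}\label{or1}
\E\,h^2(s_0,\hat s)\le\inf_{m\in\M}\Big\{C\Big(\inf_{t\in S'_m}KL(s_0,t)+\frac{\pen(m)+\eta}n\Big)+2\,\mathbb P(m\notin\hat\M)\Big\}.
\end{equation}
Moreover, for every $\tau\ge1$, with $\inf\emptyset=+\infty$,
\begin{equation}\label{or2}
\E\,h^2(s_0,\hat s)\le C\,\E\Big[\inf_{m\in\hat\M}\Big\{\inf_{t\in S'_m,\ t\ge e^{-\tau}s_0}KL(s_0,t)+\frac{\pen(m)+\tau w_m+\eta}n\Big\}\Big].
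\end{equation}
The same bounds hold for $(1-\rho)\,\E\,JKL_\rho(s_0,\hat s)$.
\end{theo}

Under the assumption of \cite{Dev}, the constraint $t\ge e^{-\tau}s_0$ is met by a nearly best approximation. For fixed $\bar k$ and $R$, the quantity $\Gamma_m+\tau w_m$ is at most a constant times \eqref{old}. So \eqref{or2} contains the oracle inequality of \cite{Dev} in this case, and it improves on it in four ways.
\begin{itemize}
\item The logarithm of $n/D_m$ is replaced by an iterated logarithm.
\item The bounds on the covariates and the coefficients disappear, as does the term $\log q$ contained in $B_0^2$.
\item The logarithm of $pq$ is paid $|J|$ times instead of $D_m$ times.
\item The penalty no longer involves $\tau$. For a deterministic collection, \eqref{or1} is an oracle inequality without any condition on $s_0$.
\end{itemize}

The term $D_m\log\bar k$ has no counterpart in \eqref{old}. The next theorem shows that it cannot be removed in our generality, and neither can the other terms.

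\begin{theo}\label{lower}
Let $k\ge2$, $2\vee q\le d_0\le p$, $D=k(d_0+q+1)-1$ and $R\le1\vee(n/D)$. Put
$$\mathcal S=\bigcup_{|J|=d_0}S_{(k,J)},\qquad \Gamma=D\log\big(ekR\log(e+n/D)\big)+d_0\log\frac{epq}{d_0}.$$
Then
$$c\Big(1\wedge\frac\Gamma n\Big)\le\sup_\nu\ \inf_{\tilde s}\ \sup_{s_0\in\mathcal S}\E\,h^2(s_0,\tilde s)\le C\Big(1\wedge\frac\Gamma n\Big).$$
Here the $X_i$ are i.i.d.\ with law $\nu$, the first supremum is over all laws on $[0,1]^p$, and the infimum is over all estimators, which may depend on $\nu$.
\end{theo}

The upper bound is \eqref{or1} with $K=\{k\}$, $\hat\M=\M$, $S'_m=S_m$ and $\eta=1$, together with $h^2\le2$. The lower bound is proved in Appendix \ref{alower}.

This optimality is a worst-case statement. A particular design, or a fixed bound on the coefficients in small dimension, may allow a smaller penalty. When $k$ is unknown, Section \ref{why} shows that $\bar k$ cannot be replaced by $k$ in Theorem \ref{main}. We have not tried to obtain a value of $\kappa$ suitable for practice.

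\section{Tools for proof}\label{stools}

We first reduce model selection to an estimate in which the data are drawn from one of the models. We then establish this estimate for mixtures of regressions.

\subsection{General theory of model selection with the maximum likelihood estimator}
For a positive conditional density $s$ and a set $S$ of such densities, put
$$V(s,S)=\sup_{t\in S}\Big\{\frac{\ell_n(t)-\ell_n(s)}{10}+\frac{n\,h^2(s,t)}{2000}\Big\}.$$
We suppose that these suprema are measurable. For our models this follows from continuity in the parameters. Consider a countable collection $(S_m)_{m\in\M}$ of sets of positive conditional densities.

\begin{assum}[L]
There are numbers $\mathcal D_m\ge0$ such that $\E_se^{V(s,S_{m'})}\le e^{\mathcal D_m+\mathcal D_{m'}}$ for all $m,m'\in\M$ and all $s\in S_m$.
\end{assum}

\begin{assum}[K]
There are numbers $w_m\ge1$ with $\sum_me^{-w_m}\le1$.
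\end{assum}

Neither assumption involves $s_0$.

\begin{theo}\label{gen}
Under \textup{(L)} and \textup{(K)}, if $\pen(m)\ge10(\mathcal D_m+w_m)$ for all $m$, the estimator \eqref{est} satisfies \eqref{or1} and \eqref{or2}.
\end{theo}

\subsection{Proof of the general theorem}
Choose deterministic $\bar s_m\in S'_m$, and put $L_m=\ell_n(s_0)-\ell_n(\bar s_m)$ and $K_m=KL(s_0,\bar s_m)$. A change of measure gives $\E[Ue^{-L_m}]\le\E_{\bar s_m}U$ for every statistic $U\ge0$. Hence
$$\xi=\log\sum_{m,m'}\exp\big(V(\bar s_m,S_{m'})-L_m-\mathcal D_m-\mathcal D_{m'}-w_m-w_{m'}\big)$$
satisfies $\E\xi_+\le\E e^\xi\le1$. For $m\in\hat\M$, the definition of $V$ and \eqref{est} give
$$\frac{n\,h^2(\bar s_m,\hat s)}{2000}\le V(\bar s_m,S_{\hat m})+\frac{\pen(m)-\pen(\hat m)+\eta}{10}\le L_m+\frac{\pen(m)}5+\frac\eta{10}+\xi.$$
Since $h^2(s_0,\hat s)\le2K_m+2h^2(\bar s_m,\hat s)$, we obtain
\begin{equation}\label{master}
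n\,h^2(s_0,\hat s)\le C\big(nK_m+(L_m)_++\pen(m)+\eta+\xi_+\big)\qquad\text{for all }m\in\hat\M.
\end{equation}
For a fixed $m$ we have $\E e^{-L_m}\le1$, so $\E(L_m)_+\le nK_m+1$. Use \eqref{master} on $\{m\in\hat\M\}$ and $h^2\le2$ on the complement. Optimizing over $\bar s_m$ and $m$ proves \eqref{or1}.

For \eqref{or2}, only the indices $m$ whose constrained infimum is finite matter. For these, take $\bar s_m\ge e^{-\tau}s_0$ within $1/n$ of that infimum. The convex function $\psi(v)=e^v-1-v$ satisfies $\psi(v)\le2\psi(-v)$ for $v\le1$. Therefore $\psi(v/\tau)\le2\psi(-v)/\tau$ for $v\le\tau$. Apply this to $v=\log(s_0/\bar s_m)$, for which $\int s_0\psi(-v)\le K_m$. We get $\int s_0e^{v/\tau}\le1+3K_m/\tau$.

By independence and the arithmetic-geometric mean inequality, $\E e^{L_m/\tau}\le e^{3nK_m/\tau}$. Thus $\xi'=\log\sum_m\exp((L_m-3nK_m)/\tau-w_m)$, with the sum restricted to these indices, has $\E\xi'_+\le1$. Insert the bound $L_m\le3nK_m+\tau(w_m+\xi')$ in \eqref{master}, take the infimum over $\hat\M$ and integrate. The remaining term of order $\tau$ is absorbed because $w_m\ge1$. \qed

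\subsection{Proof of the oracle inequality \ref{main}}

\subsubsection{Assumption \textup{(L)}}
The main estimate of the paper is the following.

\begin{prop}\label{lr}
Let $s$ belong to a model with $k_0$ components. Put $D=D_{(k,J)}$ and $W=e\,kk_0R\log(e+n/D)$. For every design,
$$\E_se^{V(s,S_{(k,J)})}\le W^{C_0D},$$
where $C_0$ is an absolute constant.
\end{prop}

Let $m=(k_0,J_0)$ and $m'=(k,J)$ be in $\M$. We have $k\le\bar k\wedge D$ and $D\log k_0\le D\log(\bar k\wedge D)+k_0$, while $k_0\le\Delta_m$. Hence $D\log W\le2\Delta_{m'}+\Delta_m$, and (L) holds with $\mathcal D_m=2C_0\Delta_m$.

\subsubsection{Assumption \textup{(K)}}
There are at most $(epq/j)^j$ sets $J$ of size $j$. So the weights of Section \ref{sres} satisfy
$$\sum_me^{-w_m}\le\sum_{k\ge1}e^{-k}\sum_{j\ge0}e^{-j}<1.$$
As $w_m\le2\Gamma_m$, Theorem \ref{gen} gives Theorem \ref{main} with $\kappa=20(C_0+1)$.

\subsection{Proof of Proposition \ref{lr}}\label{slr}
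If a mixture $t$ is close to $s$, each of its components is close to some component of $s$ on most of the design. Both the matching and the exceptional set depend on $t$, and the matching may also vary with $x$. We show that $W^{CD}$ pieces nevertheless suffice to localize all the components. On each piece, $t$ is a polynomial of logarithmic degree in its parameters, up to two small remainders.

\subsubsection{Reductions and notation}
It is enough to treat designs for which the support $\X$ of $\nu$ has at most $2n$ points, and to prove for them that
\begin{equation}\label{goal}
\E_s\sup_{t\in S_{(k,J)}}\exp\Big(\frac{\ell_n(t)-\ell_n(s)}{10}+\frac{n\,h^2(s,t)}{1000}\Big)\le W^{CD}.
\end{equation}
To see this, let $(X'_i)$ be a copy of $(X_i)$ independent of the data. Given the unordered pairs $\{X_i,X'_i\}$, the $X_i$ are independent, and their average law is the empirical measure $\nu'$ of the $2n$ points. So \eqref{goal} applies conditionally, with the distance $h_{\nu'}$ associated with $\nu'$. For each $t$ we have $\E[h^2_{\nu'}(s,t)\,|\,Z_1,\dots,Z_n]\ge h^2(s,t)/2$, and Jensen's inequality gives the proposition.

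Rescale $y$ so that $A_\Sigma=1$. For $a=(\mu,\omega)\in\R^q\times(0,\infty)^q$, let $\varphi_a$ be the Gaussian density with mean $\mu$ and inverse variances $\omega_1,\dots,\omega_q$. A regression component is described by $\theta=(\beta,\omega)\in\R^J\times\R^q$. This space has dimension $d=|J|+q$, and $kd\le D\le2kd$. Put
$$\theta(x)=(\beta x,\omega)\in\R^{2q},\qquad\varphi_\theta(x,y)=\varphi_{\theta(x)}(y).$$
The map $\theta\mapsto\theta(x)$ is linear. With $|\cdot|$ the Euclidean norm, let
$$\Theta=\{\theta:\omega\in[1,R^2]^q,\ |\theta|\le B\},\qquad\Theta^+=\{\theta:\omega\in[1/2,2R^2]^q\}.$$
None of our bounds will depend on $B$. By monotone convergence we may therefore restrict \eqref{goal} to mixtures with components in $\Theta$.

Write $s(y|x)=\sum_{l\le k_0}\pi^0_l\varphi_{a_l(x)}(y)$, and let $P$ be the law $s(y|x)\nu(dx)dy$. Set
$$\alpha=\big(kk_0(e+n/D)\big)^{-2},\qquad\sigma=12R^2,\qquad T=\sigma\sqrt{2\log(1/\alpha)},\qquad\epsilon=\frac1{10^6kk_0}.$$
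Then
\begin{equation}\label{alpha}
kk_0\sqrt\alpha\le\min(1/e,\,D/n).
\end{equation}
The numbers $T$, $1/\epsilon$ and $\log(1/\alpha)$ are at most $W^C$, and so is any absolute constant. Finally, define
$$A(\theta)=\big\{x\in\X:\min_l|\theta(x)-a_l(x)|\le T\big\},\qquad\chi_\theta=\alpha\ind_{A(\theta)}+\ind_{A(\theta)^c}.$$

\subsubsection{Four lemmas}
These lemmas are proved in the Appendix. Let $P_N(v)=\sum_{j\le N}v^j/j!$.

\begin{lem}\label{gauss}
\textup{(i)} If the inverse variances of $a$ and $a'$ lie in $[1/4,3R^2]$, then $\int\sqrt{\varphi_a\varphi_{a'}}\,dy\le\exp(-|a-a'|^2/\sigma^2)$.

\textup{(ii)} For $\theta,\theta^*\in\Theta$ there are $\theta^+,\theta^-\in\Theta^+$ such that, at every $x$ with $|\theta(x)-\theta^*(x)|\le1/(4R)$ and for all $y$ and $N$,
$$\big|\varphi_\theta-\varphi_{\theta^*}P_N\big(\log(\varphi_\theta/\varphi_{\theta^*})\big)\big|\le2^{-N}(\varphi_{\theta^+}+\varphi_{\theta^-}).$$
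\end{lem}

The second lemma takes the place of all assumptions on the design and on the size of the coefficients.

\begin{lem}\label{net}
For every $b>0$ there is a family of at most $W^{Cd}$ pairs $(G,\theta^*)$, with $G\subset\X$, $\nu(G^c)\le2b$ and $\theta^*\in\Theta$, that has the following property. Each $\theta\in\Theta$ with $\nu(A(\theta)^c)\le b$ satisfies, for one of these pairs,
$$\nu(A(\theta)\setminus G)\le\epsilon b\qquad\text{and}\qquad|\theta(x)-\theta^*(x)|\le\frac1{4R}\quad\text{for all }x\in G.$$
\end{lem}

\begin{lem}\label{poly}
Let $Z_1,\dots,Z_n$ be independent with average law $P$, and let $\Xi\subset\R^{D'}$ be bounded. For $\xi\in\Xi$, let $u_\xi\ge-1$ be functions such that, for each $z$, $u_\xi(z)$ is a polynomial in $\xi$ of degree at most $N'$, where $N'\ge1$. Suppose that, for some $H>0$ and $\gamma\ge-H$ and for all $\xi\in\Xi$,
$$|Pu_\xi|+P(u_\xi^2\wedge|u_\xi|)\le H/n,\qquad P\sqrt{1+u_\xi}\le1+\gamma/n.$$
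Then, for $0<\lambda\le1/2$,
$$\E\sup_{\xi\in\Xi}\prod_{i=1}^n\sqrt{1+u_\xi(Z_i)}\le9\,(eN'/\lambda)^{D'}e^{\gamma+16\lambda H}.$$
\end{lem}

\begin{lem}\label{rem}
\textup{(i)} For at most $k$ indices $r$, fix $\bar\pi_r>0$, $b_r>0$ and $G_r\subset\X$ with $\nu(G_r^c)\le2b_r$. With the supremum over all $\theta_r\in\Theta$ such that $\nu(A(\theta_r)\setminus G_r)\le\epsilon b_r$,
$$\E_s\sup\prod_{i=1}^n\Big(1+\sum_r\bar\pi_r\frac{\ind_{A(\theta_r)\setminus G_r}\varphi_{\theta_r}}s(Z_i)\Big)\le W^{CD}\exp\Big(8e^3k_0\epsilon n\sum_r\bar\pi_rb_r\Big).$$
\textup{(ii)} With the supremum over $\theta_1,\dots,\theta_{3k}\in\Theta^+$,
$$\E_s\sup\prod_{i=1}^n\Big(1+\sum_{r=1}^{3k}\frac{\chi_{\theta_r}\varphi_{\theta_r}}s(Z_i)\Big)^{1/2}\le W^{CD}.$$
\end{lem}

\subsubsection{Cutting a Hellinger shell into pieces}
Fix $0\le\delta'\le\delta$ with $n\delta^2\ge D$. Consider the mixtures $t=\sum_r\pi_r\varphi_{\theta_r}$ with $\delta'\le h(s,t)\le\delta$. Call $r$ \emph{heavy} if $\pi_r>\alpha$, and let $\sum'$ denote a sum over the heavy indices.

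If $r$ is heavy and $x\notin A(\theta_r)$, Lemma \ref{gauss}(i) and \eqref{alpha} give
$$2\int\sqrt{\pi_r\varphi_{\theta_r}s}\,dy\le2\sqrt{\pi_r}\,k_0\alpha^2\le\pi_r/2.$$
The function $t_0=\sum'\pi_r\ind_{A(\theta_r)^c}\varphi_{\theta_r}$ is at most $t$, so $(\sqrt t-\sqrt s)^2\ge t_0-2\sqrt{t_0s}$. Integrating and using the subadditivity of the square root, we find
\begin{equation}\label{far}
{\sum}'\pi_r\,\nu(A(\theta_r)^c)\le2\delta^2.
\end{equation}

For a heavy $r$, let $\bar\pi_r$ be the power of $1/2$ with $\pi_r\le\bar\pi_r<2\pi_r$, and put $b_r=4\delta^2/\bar\pi_r$. Then $\nu(A(\theta_r)^c)\le b_r$, and Lemma \ref{net} with $b=b_r$ assigns a pair $(G_r,\theta^*_r)$ to $\theta_r$. A \emph{piece} consists of the parameters in the shell that share the heavy indices and the triples $(\bar\pi_r,G_r,\theta_r^*)$. Since $\bar\pi_r$ takes at most $1+\log_2(1/\alpha)$ values, there are at most $W^{CD}$ pieces.

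\subsubsection{The likelihood ratio on a piece}
Let $N$ be the smallest even integer with $2^{-N}\le\alpha$. On a fixed piece put
$$g={\sum}'\pi_r\ind_{G_r}\varphi_{\theta_r},\qquad f={\sum}'\pi_r\ind_{G_r}\varphi_{\theta^*_r}P_N\big(\log(\varphi_{\theta_r}/\varphi_{\theta^*_r})\big),\qquad u=\frac{f-s}{2s}.$$
As $N$ is even, $P_N>0$, and so $u\ge-1/2$. Treat $\sum_z\log\omega_{r,z}$ as one more variable for each $r$. For fixed $(x,y)$, $\log\varphi_{\theta_r}$ is then a polynomial of degree at most three. Hence $u$ is a polynomial of degree at most $3N+1$ in at most $k(d+2)\le3D$ variables, which range over a bounded set.

Lemma \ref{gauss}(ii) gives $|f-g|\le\alpha\sum'\pi_r(\varphi_{\theta_r^+}+\varphi_{\theta_r^-})$. It follows that $t\le f+t_1+t_2$, where
$$t_1={\sum}'\bar\pi_r\ind_{A(\theta_r)\setminus G_r}\varphi_{\theta_r},\qquad t_2=\sum_{r=1}^k\chi_{\theta_r}\varphi_{\theta_r}+{\sum}'\big(\chi_{\theta_r^+}\varphi_{\theta_r^+}+\chi_{\theta_r^-}\varphi_{\theta_r^-}\big).$$
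Because $1+u\ge1/2$,
\begin{equation}\label{split}
\sqrt{t/s}\le\frac{s+t}{2s}\le(1+u)(1+t_1/s)(1+t_2/s).
\end{equation}
Let $F$, $F_1$ and $F_2$ be the suprema over the piece of the products over $Z_1,\dots,Z_n$ of these three factors.

We check the assumptions of Lemma \ref{poly}. We have $\int|f-g|\le2\alpha$. By \eqref{far}, $\int|t-g|\le k\alpha+2\delta^2+4k\epsilon\delta^2$. Since $k\alpha\le\delta^2/e$ by \eqref{alpha}, we get $\int|t-f|\le4\delta^2$. Thus $|Pu|\le2\delta^2$ and $\int(\sqrt f-\sqrt s)^2\le(2\delta+\delta)^2$. Separating the cases $f\le4s$ and $f>4s$ shows that $s(u^2\wedge|u|)\le\frac94(\sqrt f-\sqrt s)^2$. So we may take $H=23n\delta^2$.

Next, $f\le t+|f-g|$, and $v\mapsto\sqrt{(1+v)/2}$ is increasing and $\frac12$-Lipschitz on $[0,\infty)$. With \eqref{loss} this gives
$$P\sqrt{1+u}\le1-\tfrac12h^2\big(s,\tfrac{s+t}2\big)+\alpha\le1-\frac{\delta'^2}{32}+\frac Dn.$$
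Lemma \ref{poly} with $\lambda=10^{-6}$, and Lemma \ref{rem} with $\sum'\bar\pi_rb_r\le4k\delta^2$, now yield
$$\E_sF^{1/2}\le W^{CD}e^{-n\delta'^2/32+n\delta^2/1000},\qquad\E_sF_1\le W^{CD}e^{n\delta^2/1000},\qquad\E_sF_2^{1/2}\le W^{CD}.$$
By \eqref{split}, $e^{(\ell_n(t)-\ell_n(s))/10}\le(FF_1F_2)^{1/5}$ on the piece. Apply H\"older's inequality with exponents $5/2$, $5$, $5/2$, and sum over the pieces:
\begin{equation}\label{shell}
\E_s\sup_{\delta'\le h(s,t)\le\delta}e^{(\ell_n(t)-\ell_n(s))/10}\le W^{CD}\exp\Big(-\frac{n\delta'^2}{80}+\frac{n\delta^2}{1000}\Big).
\end{equation}

\subsubsection{Summing over the shells}
Put $\delta_j^2=4^jD/n$. Use \eqref{shell} with $(\delta',\delta)=(0,\delta_0)$ and with $(\delta_{j-1},\delta_j)$ for $j\ge1$. Since $1/320-2/1000\ge1/1000$, the left side of \eqref{goal} is at most
$$W^{CD}\Big(e^{D/500}+\sum_{j\ge1}e^{-4^jD/1000}\Big).$$
This proves \eqref{goal} and the proposition. \qed

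\section{Appendix: technical results}

Besides standard inequalities, we use two published results.

The first is the Gaussian correlation inequality \cite{Roy}. Under a centred Gaussian law, the probability of a finite intersection of closed symmetric convex sets is at least the product of their probabilities.

The second is the bound of Warren and of Pollack and Roy \cite{War,PR}. A family of $M$ polynomials of degree at most two on $\R^d$ takes at most $(C(1+M/d))^d$ sign vectors in $\{-1,0,1\}^M$. Consequently, the number of traces of the sets $A(\theta)$ on any $j$ points is at most
$$\Pi(j)=\big(C(1+jk_0/d)\big)^d.$$

\subsection{Proof of Lemma \ref{gauss}}
In one dimension, let $\omega_\lambda=(1-\lambda)\omega_*+\lambda\omega$ be positive. Then $\varphi_{(\mu_*,\omega_*)}^{1-\lambda}\varphi_{(\mu,\omega)}^\lambda$ is the Gaussian density with inverse variance $\omega_\lambda$ and mean $((1-\lambda)\omega_*\mu_*+\lambda\omega\mu)/\omega_\lambda$, multiplied by
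\begin{equation}\label{const}
\Big(\frac{\omega_*^{1-\lambda}\omega^\lambda}{\omega_\lambda}\Big)^{1/2}\exp\Big(\frac{\lambda(\lambda-1)\omega\omega_*}{2\omega_\lambda}(\mu-\mu_*)^2\Big).
\end{equation}

For $\lambda=1/2$, the first factor is $(1-(\omega-\omega_*)^2/(\omega+\omega_*)^2)^{1/4}$. On the range considered in (i), it is at most $\exp(-(\omega-\omega_*)^2/\sigma^2)$, and the second factor is at most $\exp(-(\mu-\mu_*)^2/32)$. The product over the coordinates gives (i).

For (ii), we may assume that some $x$ satisfies the condition. Then $v=\omega/\omega_*-1$ has $|v|\le|\omega-\omega_*|\le1/4$ in each coordinate. Take $\lambda=\pm2$, so that $\omega_\lambda\in[1/2,2R^2]$. The covariances are diagonal, so the new mean is linear in $x$ with coefficients supported on $J$. This defines $\theta^\pm\in\Theta^+$.

Since $|\log(1+w)-w|\le w^2$ for $|w|\le1/2$, the logarithm of \eqref{const} is at most $3v^2+6R^2(\mu-\mu_*)^2$. Its sum over the coordinates is at most $6/16<\log2$. With $U=\log(\varphi_\theta/\varphi_{\theta^*})$, this says that $\varphi_{\theta^*}e^{\pm2U}\le2\varphi_{\theta^\pm}$. Finally, $|e^U-P_N(U)|\le2^{-N-1}e^{2|U|}$. \qed

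\subsection{Determination of a net for the mean and the variance: proof of Lemma \ref{net}}
The first step uses the exchange argument of optimal design \cite{MSTX} and the sampling lemma of \cite{GW}. The second uses random sampling in the manner of Clarkson and Shor \cite{CS}. The third is a classical comparison of volumes through a Gaussian measure, used for mixtures in \cite{WL}.

\medskip\noindent\textbf{Step 1: a short list controls a set of design points.}
Let $Q_x$ be the matrix of the quadratic form $\theta\mapsto|\theta(x)|^2$. For a list $\cL$ of points of $\X$, with repetitions allowed and order ignored, put
$$Q_\cL=B^{-2}I+\sum_{x\in\cL}Q_x,\qquad G(\cL)=\{x\in\X:\tr(Q_\cL^{-1}Q_x)\le1\}.$$
The set $G(\cL)$ increases with $\cL$. For a nonempty $F\subset\X$, let $\cL(F)$ maximize $\det Q_\cL$ among the lists of $2d$ points of $F$. Ties are broken by a fixed order on all lists, and $\cL(\emptyset)$ is the empty list.

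We claim that $F\subset G(\cL(F))$. Otherwise, adding some $x\in F$ multiplies the determinant by at least $1+\tr(Q_{\cL(F)}^{-1}Q_x)>2$. In the enlarged list $\cL'$, the $2d+1$ numbers $\tr(Q_{\cL'}^{-1}Q_{x'})$, $x'\in\cL'$, have sum at most $d$. One of them is below $1/2$, and removing that point multiplies the determinant by more than $1/2$. This contradicts maximality.

Let $F$ now be the set of values of $j$ independent draws from a law $\nu'$ on $\X$. For every $A\subset\X$,
\begin{equation}\label{loo}
\E\,\nu'\big(A\setminus G(\cL(F\cap A))\big)\le\frac{2d}{j+1}.
\end{equation}
Indeed, among $j+1$ draws, at most $2d$ are needed to form the optimal list. Deleting any other draw leaves this list unchanged. By the claim, the deleted draw is then outside $A$ or inside the corresponding set $G$. Exchangeability gives \eqref{loo}.

\medskip\noindent\textbf{Step 2: construction of the sets $G$.}
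Fix $A\subset\X$ with $\nu(A^c)\le b$. Call a list $\cL$ \emph{suitable} for $A$ if its points lie in $A$ and $\nu(A\setminus G(\cL))\le\epsilon b$. We construct a random list of at most $4d$ points, with a law that does not depend on $A$, which is suitable with probability at least $W^{-Cd}$.

If $b\le1/2$, draw $\lceil d/b\rceil$ points from $\nu$, forming a set $F_1$, and put $\cL_1=\cL(F_1)$. All the draws lie in $A$ with probability at least $e^{-3d}$. Given this event, they are i.i.d.\ with law $\nu(\cdot|A)$. By \eqref{loo} and Markov's inequality, $\nu(A\setminus G(\cL_1))\le4b$ with conditional probability at least $1/2$. If $b>1/2$, let $\cL_1$ be empty. In both cases, with probability at least $e^{-3d}/2$, the points of $\cL_1$ lie in $A$ and the set $E=G(\cL_1)^c$ has $\nu(E)\le5b$.

If $E$ is empty, let $\cL_2$ be empty. Otherwise draw $j=20d/\epsilon$ points from $\nu(\cdot|E)$, forming a set $F_2$. Choose $\cL_2$ uniformly among the lists of at most $2d$ points of $F_2$. There are at most $\binom{j+2d}{2d}\le(C/\epsilon)^{2d}$ of them. When $\nu(E)\le5b$, \eqref{loo} shows that
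$$\nu\big((A\cap E)\setminus G(\cL(F_2\cap A))\big)\le\epsilon b$$
with probability at least $1/2$. Given $F_2$, we have $\cL_2=\cL(F_2\cap A)$ with probability at least $(\epsilon/C)^{2d}$. If all these events occur, the concatenation of $\cL_1$ and $\cL_2$ is suitable, as required.

There are at most $\Pi(2n)$ distinct sets $A(\theta)$, and $\log\Pi(2n)\le W^{Cd}$. Take independent copies of the random list and apply a union bound. We obtain a deterministic family of $W^{Cd}$ lists that contains a suitable one for every $A(\theta)$ with $\nu(A(\theta)^c)\le b$. Discard the lists that are suitable for none of these sets. The remaining ones satisfy $\nu(G(\cL)^c)\le b+\epsilon b\le2b$.

\medskip\noindent\textbf{Step 3: construction of the centres.}
Fix one of these lists $\cL$ and put $G=G(\cL)$. Consider the $\theta\in\Theta$ such that the points of $\cL$ lie in $A(\theta)$. For each $x\in\cL$, record an index $l$ with $|\theta(x)-a_l(x)|\le T$. This gives at most $k_0^{4d}$ classes. Work in coordinates that are orthonormal for the norm $\|\theta\|_\cL^2=\theta^tQ_\cL\theta$. Each class has squared diameter at most $4+16dT^2\le20dT^2$.

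Let $\zeta$ be standard Gaussian in these coordinates. For $x\in G$, the variable $|\zeta(x)|^2$ is a nonnegative quadratic form of trace at most one. Hence $\E e^{|\zeta(x)|^2/4}\le\sqrt2$, and $\mathbb P(|\zeta(x)|>T)\le\alpha$. By \eqref{alpha}, $n\alpha\le d$. The Gaussian correlation inequality shows that the symmetric convex body
$$\mathcal B=\{\theta:\|\theta\|^2_\cL\le2d,\ |\theta(x)|\le T\text{ for all }x\in G\}$$
has Gaussian measure, and hence volume, at least $\frac12(1-\alpha)^{2n}\ge\frac12e^{-4d}$.

In each class choose a maximal set of points $\theta^*$ such that the sets $\theta^*+\mathcal B/(8RT)$ are disjoint. These sets lie in a ball of radius $6T\sqrt d$, whose volume is at most $(CT)^d$. So there are at most $(CRT^2)^d\le W^{Cd}$ such points. By maximality, each $\theta$ in the class belongs to some $\theta^*+\mathcal B/(4RT)$. The pairs $(G,\theta^*)$ obtained in this way prove the lemma. \qed

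\subsection{Proof of Lemma \ref{poly}}
We truncate the expansion of the product, as is done for low-degree likelihood ratios \cite{KWB}, and interpolate at approximate Fekete points.

Put $M_*=(eN'/\lambda)^{D'}$. The restrictions to $\Xi$ of the polynomials of degree at most $N'j$ form a space of dimension
$$M_j\le\binom{N'j+D'}{D'}\le\big(e(1+N'j/D')\big)^{D'}\le M_*e^{\lambda j}.$$
Fix a basis of this space. Choose $\xi_{j,1},\dots,\xi_{j,M_j}\in\Xi$ at which the modulus of the evaluation determinant is at least half of its supremum. By Cramer's rule, every $Q$ in the space satisfies
\begin{equation}\label{fek}
\sup_\Xi|Q|\le2\sum_{a=1}^{M_j}|Q(\xi_{j,a})|.
\end{equation}
These points do not depend on the data.

Write $\prod_i(1+\zeta u_\xi(Z_i))=\sum_j\zeta^jE_j(\xi)$, where $E_j$ has degree at most $N'j$. For complex $\zeta$ of modulus $e$ and real $u$,
$$|1+\zeta u|\le1+u\operatorname{Re}\zeta+\min(e^2u^2/2,\,2e|u|)\le1+u\operatorname{Re}\zeta+6(u^2\wedge|u|).$$
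For $g\ge0$ we have $\E\prod_ig(Z_i)\le(Pg)^n$. Thus $\E\prod_i|1+\zeta u_\xi(Z_i)|\le e^{6H}$, and Cauchy's formula gives $\E|E_j(\xi)|\le e^{6H-j}$ for each $\xi\in\Xi$.

Let $j_0=\lceil16H\rceil$ and $\mathcal R=\sum_{j>j_0}\sup_\Xi|E_j|$. By \eqref{fek},
$$\E\mathcal R\le2M_*e^{6H}\sum_{j>j_0}e^{-j/2}\le4M_*e^{-2H}.$$
The product $F(\xi)=\prod_i(1+u_\xi(Z_i))\ge0$ differs by at most $\mathcal R$ from $\sum_{j\le j_0}E_j(\xi)$. Apply \eqref{fek} to this polynomial. With $M=M_*e^{\lambda j_0}$,
$$\sup_\Xi F\le2\sum_aF(\xi_{j_0,a})+3M\mathcal R.$$
Take square roots and use $\E\sqrt{F(\xi)}\le e^\gamma$. We get
$$\E\sup_\Xi\sqrt F\le\sqrt2Me^\gamma+\sqrt{12}Me^{-H}\le5Me^\gamma\le9M_*e^{\gamma+16\lambda H}.\qed$$

\subsection{Proof of Lemma \ref{rem}}
We need a discretization of a single Gaussian regression. It is obtained by random rounding, a device used for penalized likelihoods in \cite{BHLL}. For fixed $x_1,\dots,x_j$, write $\underline\theta=(\theta(x_i))_{i\le j}\in(\R^{2q})^j$.

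\begin{lem}\label{round}
For $j\ge1$ and $x_1,\dots,x_j\in\X$, there is a countable set $\Lambda\subset(\R^q\times[1/4,3R^2]^q)^j$ with two properties. For all $\theta\in\Theta^+$ and all $y_1,\dots,y_j$, some $v\in\Lambda$ satisfies
$$|v-\underline\theta|^2\le d,\qquad\prod_i\varphi_{\theta(x_i)}(y_i)\le e^d\prod_i\varphi_{v_i}(y_i).$$
For all $a\in(\R^{2q})^j$ and $\varrho\ge1$, we have $\sum_{v\in\Lambda}e^{-|v-a|^2/\varrho^2}\le(9R\varrho)^d$.
\end{lem}

\begin{proof}
The range of the linear map $\theta\mapsto\underline\theta$ is the orthogonal sum of two spaces. The space of means has dimension at most $|J|$, and we choose an orthonormal basis of it. The space of inverse variances has the orthonormal coordinates $\sqrt j\,\omega_z$. Let $\Lambda$ consist of the points whose coordinates are multiples of $1/(4R)$ and whose inverse variances lie in $[1/4,3R^2]$. After projecting $a$ on the range, the sum is bounded by a product of at most $d$ one-dimensional sums. Each is at most $1+4R\varrho\sqrt\pi\le9R\varrho$.

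Round the coordinates of $\underline\theta=(\mu_i,\omega)_i$ independently and without bias to adjacent multiples of $1/(4R)$. The result $v=(\mu'_i,\omega')_i$ lies in $\Lambda$ and satisfies $|v-\underline\theta|^2\le d$ and $|\omega'_z/\omega_z-1|\le1/(2\sqrt j)$. Averaging over the rounding,
$$\E\sum_i\log\frac{\varphi_{v_i}(y_i)}{\varphi_{\theta(x_i)}(y_i)}=-\frac12\sum_{i,z}\omega_z\E(\mu'_{i,z}-\mu_{i,z})^2+\frac j2\sum_z\E\log\frac{\omega'_z}{\omega_z}\ge-\frac{|J|}{16}-\frac q8\ge-d.$$
Some outcome is at least as large as the average.
\end{proof}

Suppose that each function $g_r\ge0$ ranges over a class $\mathcal G_r$. Expand $\prod_i(1+\sum_rg_r(Z_i))$ over disjoint sets of indices and use independence. This gives
\begin{equation}\label{expand}
\E_s\sup\prod_i\Big(1+\sum_rg_r(Z_i)\Big)\le\prod_r\sum_{j\ge0}\frac{n^j}{j!}I_j(\mathcal G_r),\qquad I_j(\mathcal G)=\int\sup_{g\in\mathcal G}\prod_{i\le j}g(z_i)\,dP^{\otimes j},
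\end{equation}
with $I_0=1$.

\medskip\noindent\textbf{Proof of (ii).}
By subadditivity of the square root, we may apply \eqref{expand} to the class $\mathcal G=\{\sqrt{\chi_\theta\varphi_\theta/s}:\theta\in\Theta^+\}$. Fix $x_1,\dots,x_j$ and use $\sqrt s\le\sum_l\sqrt{\varphi_{a_l(x)}}$. The integral over $y_1,\dots,y_j$ is at most a sum of $k_0^j$ terms of the form
$$\int\sup_\theta\prod_i\big(\chi_\theta(x_i)\,\varphi_{\theta(x_i)}(y_i)\,\varphi_{a_i}(y_i)\big)^{1/2}dy,\qquad a_i=a_{l_i}(x_i).$$
The choice of $T$ gives $\chi_\theta(x_i)\le\alpha\exp(|\theta(x_i)-a_i|^2/(2\sigma^2))$. For $v$ as in Lemma \ref{round}, we have $|\underline\theta-a|^2\le2|v-a|^2+2d$. Bound the supremum by a sum over $\Lambda$ and use Lemma \ref{gauss}(i). Each term is then at most
$$\alpha^{j/2}e^d\sum_{v\in\Lambda}e^{|v-a|^2/(2\sigma^2)}e^{-|v-a|^2/\sigma^2}\le\alpha^{j/2}W^{Cd}.$$
So $I_j(\mathcal G)\le W^{Cd}(k_0\sqrt\alpha)^j$. By \eqref{alpha}, the right side of \eqref{expand} is at most $W^{Ckd}e^{3kk_0n\sqrt\alpha}\le W^{CD}$.

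\medskip\noindent\textbf{Proof of (i).}
Fix $r$ and drop it from the notation. Let $\mathcal G$ be the class of the functions $\bar\pi\ind_{A(\theta)\setminus G}\varphi_\theta/s$ for the allowed $\theta$. Let $\mathcal E_j$ be the set of $j$-tuples contained in one of the allowed sets $A(\theta)\setminus G$. Only these tuples contribute to $I_j(\mathcal G)$.

If $x_1,\dots,x_j\in A(\theta)$, then $|\underline\theta-a|^2\le jT^2$ for one of the $k_0^j$ vectors $a$ above. By Lemma \ref{round} with $\varrho=T$,
\begin{equation}\label{sht}
\int\sup_{\theta:\,x_1,\dots,x_j\in A(\theta)}\prod_i\varphi_{\theta(x_i)}(y_i)\,dy\le e^d\sum_a\#\{v\in\Lambda:|v-a|^2\le2jT^2+2d\}\le W^{Cd}(e^2k_0)^j.
\end{equation}

We bound the measure of $\mathcal E_j$ by double sampling, as in \cite{HW}. Complete $\nu|_{G^c}/(2b)$ to a probability $\nu'$ by adding a dummy point. Each allowed set has $\nu'$-measure at most $\epsilon/2$. Draw $j+j/\epsilon$ points from $\nu'$. Suppose that the first $j$ lie in an allowed set. By Markov's inequality, with conditional probability at least $1/2$, at most $j$ of the others lie in that set. The first $j$ indices then belong to a trace with at most $2j$ elements. By exchangeability,
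$$\tfrac12\,\nu'^{\otimes j}(\mathcal E_j)\le\Pi(2j/\epsilon)\binom{2j}j\Big/\binom{j+j/\epsilon}j\le(Ck_0/\epsilon)^de^j(4\epsilon)^j.$$
Hence $\nu^{\otimes j}(\mathcal E_j)\le W^{Cd}(8e\epsilon b)^j$. With \eqref{sht}, we get $I_j(\mathcal G)\le W^{Cd}(8e^3k_0\epsilon\bar\pi b)^j$, and \eqref{expand} concludes the proof. \qed

\subsection{Proof of the lower bound in Theorem \ref{lower}}\label{alower}
Rescale so that $a_\Sigma=1$. Let $\phi$ be the standard normal density and let $\mathcal R^*$ be the minimax risk in the theorem. Note that $kd_0\le D\le3kd_0$.

Suppose that we have a design law $\nu_1$ and $N\ge2$ members of $\mathcal S$ that coincide at $x=0$. Suppose also that, under $\nu_1$, their mutual squared Hellinger distances are at least $c\gamma$ and their divergences $KL(\cdot,t_*)$ from some conditional density $t_*$ are at most $C\gamma$. Then
\begin{equation}\label{fano}
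\mathcal R^*\ge c\min\Big(\gamma,\frac{\log N}n\Big).
\end{equation}
To see this, give $t_*$ the common value at $x=0$. Use the design $\lambda\nu_1+(1-\lambda)\delta_0$, where $\delta_0$ is the point mass at $0$ and $\lambda=1\wedge\frac{\log N}{10Cn\gamma}$. The divergences of the $n$-samples are at most $\frac1{10}\log N$. By Fano's inequality, or by Pinsker's if $N=2$, every test has maximal error probability at least $1/4$. The squared distances are at least $c\lambda\gamma$, and \eqref{fano} follows.

We also use the Varshamov--Gilbert bound in the following form. For $M\ge2$, any set of at least $2\vee(M^L/2)$ words of $\{1,\dots,M\}^L$ contains at least $M^{L/5}$ words at mutual Hamming distance at least $L/8$. This is immediate for $L\le8$. For $L\ge9$ it follows by greedy selection, since a ball of radius $L/8$ has at most $M^{0.67L}$ words. We call such a subset a \emph{code}.

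In Steps 1 to 3, only the first response coordinate is used, and the others are independent standard normal variables. We form $g_0=\lfloor d_0/2\rfloor$ disjoint pairs of covariates. The design $\nu_1$ picks a pair $g$ uniformly, draws its two values from a law $\nu_0$ on $[0,1]^2$, and sets all the other covariates to zero.

\medskip\noindent\textbf{Step 1: the term $D\log k$.}
Let $\nu_0$ be the law of $(1,u)$, with $u$ uniform on $[0,1]$. For a word $v\in\{1,\dots,k\}^{g_0k}$, put
$$t_v(y|g,u)=\frac1k\sum_{r=1}^k\phi(y-2\pi r-2\pi v_{g,r}u).$$
If $v$ is uniformly distributed, $kt_v(y|g,u)$ is a sum of independent variables in $[0,1]$. Its mean $M(y)$ satisfies $M(y)\le\sup_z\sum_{r\in\mathbb Z}\phi(z-2\pi r)\le1$ and $\int M\,dy=k$. Its third moment is at most $M+3M^2+M^3\le5M$. Hence at least half of the words satisfy $\int t_v^3\le10/k^2$. Take a code among these words.

For such a word, $\int t_v\log(kt_v)\le\frac12\int k^2t_v^3\le5$ and $\int y^2t_v\le Ck^2$. Thus $KL(t_v,N(0,k^2))\le C$.

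For two words $v,v'$ of the code, put
$$T_g(\xi,\zeta)=\sum_re^{2\pi ir\xi}\big(e^{2\pi iv_{g,r}\zeta}-e^{2\pi iv'_{g,r}\zeta}\big).$$
Apply Plancherel's formula in $y$, restrict to $\xi\in[1,2]$ and $\zeta=\xi u\in[0,1]$, and use Parseval's identity on this square. For each pair $g$,
$$\int_0^1\!\!\int(t_v-t_{v'})^2dy\,du=\frac1{2\pi k^2}\int_0^1\!\!\int e^{-\xi^2}|T_g(\xi,\xi u)|^2d\xi\,du\ge\frac{e^{-4}}{2\pi k^2}\,\#\{r:v_{g,r}\ne v'_{g,r}\}.$$
Averaging over $g$ and using the Cauchy--Schwarz inequality,
$$\frac ck\le\int(t_v-t_{v'})^2\le h(t_v,t_{v'})\Big(4\int(t_v^3+t_{v'}^3)\Big)^{1/2}\le\frac{9\,h(t_v,t_{v'})}k.$$
So \eqref{fano} applies with $\gamma=1$, and $\mathcal R^*\ge c\min(1,D\log(ek)/n)$.

\medskip\noindent\textbf{Step 2: the term $D\log R$.}
We start with a product construction of the kind used in \cite{AJOS}. Let $\nu_0$ have finite support in $\{x_1+x_2\ge1\}$. Let $f_1,\dots,f_M$, $M\ge2$, be mixtures of two regressions on $(x_1,x_2)$ that differ only in their coefficients. Suppose that their mutual squared Hellinger distances are at least $c\gamma$, and that $KL(f_a,f_*)\le C\gamma$ for some $f_*$. With $k'=\lfloor k/2\rfloor$ and $v$ in a code of $\{1,\dots,M\}^{g_0k'}$, put
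$$t_v(y|g,x)=\frac1{k'}\sum_{r=1}^{k'}f_{v_{g,r}}\big(y-rB(x_1+x_2)\,\big|\,x\big).$$
These densities belong to $\mathcal S$, after splitting one component if $k$ is odd, and they coincide at the origin. Build $t_*$ from $f_*$ in the same way. Then $KL(t_v,t_*)\le C\gamma$ by convexity. As $B\to\infty$, $h^2(t_v,t_{v'})$ tends to the average over $(g,r)$ of $h^2(f_{v_{g,r}},f_{v'_{g,r}})$. For $B$ large enough, \eqref{fano} therefore gives
\begin{equation}\label{prod}
\mathcal R^*\ge c\min\Big(\gamma,\frac{D\log M}n\Big).
\end{equation}

Suppose now that $R\ge4$, and take $M=\lfloor\sqrt R\rfloor$ and $\nu_0=\delta_{(1,0)}$. Let
$$f_*=N(0,M^2),\qquad f_a=\Big(1-\frac1M\Big)f_*+\frac1MN(ax_1,1),\qquad 1\le a\le M.$$
Then $KL(f_a,f_*)\le M^{-2}\int\phi(y-a)^2/f_*(y)\,dy\le C/M$. Since $f_a\le1/M$, for $a\ne b$ we also have $h^2(f_a,f_b)\ge\frac M4\int(f_a-f_b)^2\ge c/M$. So \eqref{prod} holds with $\gamma=1/M$. As $M^2\le R\le n/D$, it gives $\mathcal R^*\ge cD(\log R)/n$.

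\medskip\noindent\textbf{Step 3: the term $D\log\log(n/D)$.}
Suppose that $n/D\ge e^{324}$, and put
$$M=\Big\lfloor\tfrac19\sqrt{\log(n/D)}\Big\rfloor\ge2,\qquad\varrho=4M,\qquad w=e^{-3\varrho^2}.$$
Let $\nu_0$ be uniform on the points $z_l=(\cos(l/M),\sin(l/M))$, $1\le l\le M$. Take $f_*=\phi$ and
$$f_a(y|x)=(1-w)\phi(y)+w\,\phi(y-\varrho\langle z_a,x\rangle)=\phi(y)\big(1+w\psi_a(x,y)\big).$$
At $x=z_l$,
$$\int\psi_a^2\phi\,dy=e^{\varrho^2\cos^2((l-a)/M)}-1\le e^{\varrho^2-4(l-a)^2},\qquad\int|\psi_a|^3\phi\,dy\le2e^{3\varrho^2}.$$
Put $\gamma=w^2e^{\varrho^2}/M$. The first bound gives $KL(f_a,f_*)\le w^2\int\psi_a^2\phi\le2\gamma$. For $a\ne b$, the design point $z_a$ alone gives $\int(\psi_a-\psi_b)^2\phi\ge e^{\varrho^2}/(2M)$. Since $(\sqrt{1+w\psi_a}+\sqrt{1+w\psi_b})^2\le4+2w(|\psi_a|+|\psi_b|)$,
$$h^2(f_a,f_b)\ge\frac{w^2}4\int\Big[(\psi_a-\psi_b)^2-\frac w2(|\psi_a|+|\psi_b|)^3\Big]\phi\ge\frac{w^2}4\Big(\frac{e^{\varrho^2}}{2M}-8\Big)\ge c\gamma.$$
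Finally, $\gamma=e^{-80M^2}/M\ge e^{-81M^2}\log M\ge D(\log M)/n$. So \eqref{prod} gives $\mathcal R^*\ge cD\log\log(e+n/D)/n$.

\medskip\noindent\textbf{Step 4: the term $d_0\log(epq/d_0)$.}
Form $d_0$ disjoint groups of $\lfloor p/d_0\rfloor$ covariates. Each group corresponds to $M=q\lfloor p/d_0\rfloor\ge pq/(2d_0)$ matrix entries. Suppose that $M\ge2$. A word $v$ in a code of $\{1,\dots,M\}^{d_0}$ selects one entry in each group. Let $\beta_v$ have ones at these entries and zeros elsewhere, and let $t_v=N(\beta_vx,I_q)\in\mathcal S$.

Under $\nu_1$, let the covariates be independent Bernoulli variables with mean $1/d_0$. Then $\E|\beta_vX|^2\le2$, so $KL(t_v,N(0,I_q))\le1$. For $v\ne v'$, the matrix $\beta_v-\beta_{v'}$ has between $d_0/8$ and $2d_0$ nonzero columns. With probability at least $\frac18(1-1/d_0)^{2d_0}\ge1/128$, exactly one of the corresponding covariates equals one. The two means are then at distance at least one. Thus $h^2(t_v,t_{v'})\ge c$, and \eqref{fano} gives $\mathcal R^*\ge c\min(1,d_0\log(epq/d_0)/n)$.

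\medskip
In the cases left out of Steps 2, 3 and 4, the corresponding term is at most $CD$, and Step 1 covers it. The largest of the four lower bounds is at least $c\min(1,\Gamma/n)$, which proves the theorem. \qed

\end{document}
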